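# No-regret Learning in Many-to-one Matching Markets with Uniqueness Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms for matching markets usually ask all agents to follow one protocol. We study what remains true when each agent only has low regret for itself. We define the *amplification factor* of a market as the worst-case ratio of the number of unstable rounds to the largest individual regret, and we characterize the preference profiles that keep it finite. Our main result is that under uniqueness consistency the worst-case factor for swap regret is $\Delta^{-\Theta(K\log(1+N/K))}$, where $N$ is the number of agents, $K$ is the number of arms, and $\Delta\le(8K)^{-2}$ is the reward gap. The same rate holds for external regret under *SPC*. For fixed $K$ and $\Delta$ this is polynomial in $N$. Without consistency, the factor can be finite but as large as $\Delta^{-\Omega(N)}$ with only two arms. Finally, deciding whether the factor for external regret is finite for given rewards takes polynomial time in one-to-one markets, and is coNP-complete with capacity two.

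## 1 Introduction

On a recruitment platform, workers apply repeatedly to companies with several positions and learn their own preferences from the jobs they obtain. The paper *Bandit Learning in Many-to-one Matching Markets with Uniqueness Conditions*, cited below as [MO], models this as a decentralized bandit problem. It introduces the $\tilde\alpha$-condition and relates it to *uniqueness consistency*, which asks that the stable matching stay unique when stable pairs leave. Its algorithm MO-UCB-D4 has a stable regret bound of $O(NK\log T/\Delta^2)$.

That algorithm needs synchronized phases and a communication block. A worker is more likely to use a learning rule of its own. Appendix D.2 of [MO] sets independent learners aside on the ground that they might miss the stable matching. This suggests a question.

> If every agent merely has low regret, how often can the market be unstable, and what does uniqueness consistency contribute?

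Qualitatively, low external regret forces stability for all rewards exactly under the *sequential mutually best pairs* (SMBP) condition of Cantillon et al. (2024). Low swap regret forces it exactly when the unique stable matching is Pareto efficient for the agents. The $\tilde\alpha$-condition therefore suffices for swap regret, but not for external regret.

The role of consistency is quantitative, and it appears when arms have several seats. For small $\Delta$ and equal capacities $q=N/K$, we obtain the following worst-case factors.

| Condition | Regret | Amplification factor |
|---|---|---|
| $\tilde\alpha$-condition | swap | $\Delta^{-\Theta(K)}$, up to a factor $N$ |
| Uniqueness consistency | swap | $\Delta^{-\Theta(K\log(1+q))}$ |
| *SPC* or *Serial Dictatorship* | external or swap | $\Delta^{-\Theta(K\log(1+q))}$ |
| SMBP, with $K=2$ | external or swap | $\Delta^{-\Theta(q)}$ |

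Thus an arm of capacity $q$ adds about $1$, $\log q$ or $q$ to the exponent, depending on the condition.

The closest earlier guarantees are those of Maheshwari et al. (2022) and Etesami & Srikant (2024). They concern particular algorithms in one-to-one markets satisfying *SPC* or a stronger condition. Our bounds cover all low-regret learners and all capacities, and they come with converses. Appendix A discusses related work.

## 2 Setting

There are $N$ agents and $K$ arms. Arm $k$ has capacity $q_k\ge1$ and a strict ranking $\succ_k$ of the agents, and $N\le\sum_kq_k$. Agent $j$ has distinct mean rewards $\mu_{j,k}\in(0,1]$. Realized rewards lie in $[0,1]$.

In each round the agents choose a profile $a\in[K]^N$. Arm $k$ is *open* to $j$ if fewer than $q_k$ agents who outrank $j$ at $k$ choose $k$. Otherwise it is *closed* to $j$. An agent is accepted when its chosen arm is open to it, so its mean reward is
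$$u_j(a)=\mu_{j,a_j}\mathbf 1\{a_j\text{ is open to }j\}.$$

As in [MO], the market has a unique stable matching $m$. We call the agents in $\gamma(k)=\{j:m(j)=k\}$ the *owners* of $k$. Stability means:

**(S)** If $j$ prefers $k$ to $m(j)$, then $k$ has $q_k$ owners, and all of them outrank $j$ at $k$.

Agent $j$ *deviates* if $a_j\ne m(j)$. A rejection pays zero, so we include that option in the reward gap:
$$\Delta=\min_j\min\Big\{\mu_{j,m(j)},\ \min_{k\ne m(j)}|\mu_{j,m(j)}-\mu_{j,k}|\Big\}.$$

The cumulative unstability and the stable regret are
$$U(T)=\sum_{t\le T}\mathbb P(a(t)\ne m),\qquad R_j(T)=T\mu_{j,m(j)}-\sum_{t\le T}\mathbb E\,u_j(a(t)).$$
Note that $R_j(T)\le U(T)$. Throughout we write
$$D=K\log_2(1+N/K).$$

## 3 No-regret Learners

For a distribution $\sigma$ on profiles, let
$$\mathrm{swap}(\sigma)=\max_j\max_{\varphi:[K]\to[K]}\mathbb E_\sigma\big[u_j(\varphi(a_j),a_{-j})-u_j(a)\big].$$
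Define $\mathrm{ext}(\sigma)$ in the same way, allowing only the constant maps and the identity.

If $\sigma$ is the law of the profile in a uniformly random round of a run, then $T\,\mathrm{ext}(\sigma)$ is the largest pseudo-regret of any agent, truncated at zero. Also $T\sigma(a\ne m)=U(T)$.

**Definition 1.** *The amplification factor $\Gamma^{\rm ext}$ is the least $\Gamma\ge0$ such that $\sigma(a\ne m)\le\Gamma\cdot\mathrm{ext}(\sigma)$ for all $\sigma$. It is $\infty$ if there is no such number. The factor $\Gamma^{\rm swap}$ is defined likewise.*

We have $\Gamma^{\rm swap}\le\Gamma^{\rm ext}$. If every agent has regret at most $R\ge 0$, then $R_j(T)\le U(T)\le\Gamma R$, whatever algorithms the agents use.

Whenever we show that a factor is infinite, we exhibit a zero-regret distribution other than the point mass $\delta_m$. Appendix D.2 turns such distributions into no-regret bandit algorithms with $U(T)=\Omega(T)$.

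**Example.** Take three arms of capacity one, with rankings $1\succ_12\succ_13$, $\;2\succ_21\succ_23$ and $1\succ_33\succ_32$. Let
$$\mu_1=(\tfrac12,1,\tfrac14),\qquad\mu_2=(\tfrac14,\tfrac12,1),\qquad\mu_3=(\tfrac12,\tfrac14,\tfrac34).$$
Then $m=(1,2,3)$ and the $\tilde\alpha$-condition holds. Alternating between the profiles $(3,2,1)$ and $(2,3,1)$ gives average rewards $5/8$, $3/4$ and $1/2$. No fixed arm would give any agent more than $1/2$, so nobody has external regret. Yet $m$ is never played, and agent 3 has stable regret $T/4$.

## 4 Results

### 4.1 Uniqueness Conditions

We say that $j$ *envies* $i$ if $j$ prefers $m(i)$ to $m(j)$. We say that $i$ *threatens* $j$ if $m(i)\ne m(j)$ and $i\succ_{m(j)}j$. Drawing an arc $j\to i$ in each case gives the *envy digraph* and the *threat digraph*. By (S), the envy digraph is acyclic exactly when $m$ is Pareto efficient for the agents.

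A *submarket* consists of a set $S$ of agents together with their stable seats. In it, arm $k$ has capacity $|\gamma(k)\cap S|$.

**Definition 2** (Karpov, 2019; [MO]). *Uniqueness consistency (Unqc) holds if the market and all its submarkets have unique stable matchings.*

The next definition is that of Cantillon et al. (2024), expressed through $m$.

**Definition 3.** *Given a set $S$ of remaining agents, let $q'_k=q_k-|\gamma(k)\setminus S|$. An agent $j\in S$ is eligible if it envies nobody in $S$ and fewer than $q'_{m(j)}$ agents of $S$ outrank it at $m(j)$. SMBP holds if all agents can be removed one by one, each being eligible when removed.*

We call a market *sequentially consistent* (Seqc) if it and all its submarkets satisfy SMBP.

**Lemma 1.** *(i) Unqc holds if and only if the envy digraph and the threat digraph are both acyclic.*

*(ii) Seqc holds if and only if their union is acyclic.*

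*SPC* provides one order of the agents in which all arcs point backwards. Hence
$$\textit{Serial Dictatorship}\ \Rightarrow\ \textit{SPC}\ \Rightarrow\ \text{Seqc}\ \Rightarrow\ \text{Unqc}.$$

The left and right orders of the $\tilde\alpha$-condition say that each digraph is acyclic after the owners of every arm are merged into one vertex. We use the condition in this form.

It implies Unqc, but the converse stated in Theorem 2(ii) of [MO] fails. Let two arms of capacity two both rank $1\succ2\succ3\succ4$. Let the odd agents prefer one arm and the even agents the other. Every submarket is a serial dictatorship. However, neither arm receives its two favourite agents, so there is no right order.

**Theorem 1.** *Fix the capacities and the ordinal preferences.*

*(i) $\Gamma^{\rm ext}$ is finite for all compatible means if and only if SMBP holds.*

*(ii) If the envy digraph is acyclic, $\Gamma^{\rm swap}$ is finite for all compatible means. Otherwise it is infinite for all of them.*

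### 4.2 Theoretical Results of Regret

**Theorem 2** (Upper bounds).

*(i) Under Seqc, $\Gamma^{\rm ext}\le(2/\Delta)^{4D}$.*

*(ii) Under Unqc, $\Gamma^{\rm swap}\le(2/\Delta)^{6D}$.*

*(iii) Under the $\tilde\alpha$-condition, $\Gamma^{\rm swap}\le N(3/\Delta)^{2K}$.*

*(iv) Under SMBP, $\Gamma^{\rm ext}\le(1/\Delta+1)^N$.*

**Theorem 3** (Lower bounds).

*(i) Let $K\ge2$, $N\ge\max(K,3)$ and $\Delta\le(8K)^{-2}$. Some serial dictatorship with these parameters has $\Gamma^{\rm swap}\ge\Delta^{-D/20}$. Its capacities differ by at most one.*

*(ii) Let $N\ge K\ge3$ and $\Delta\le(8K)^{-2}$. Some market satisfying the $\tilde\alpha$-condition has $\Gamma^{\rm swap}\ge\Delta^{-K/20}$. Its capacities can be taken equal when $K$ divides $N$.*

*(iii) Let $N\ge4$ be even and $\Delta\le1/2$. Some SMBP market with two arms of equal capacity has $\Gamma^{\rm swap}\ge(1/\Delta-1)^{N-1}$.*

*In each case the same lower bound holds for the ratio of one agent's stable regret to the largest swap regret.*

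**Proof Sketch of Theorem 2.** An agent with low regret can deviate only about $1/\Delta$ times as often as other agents give it a reason to. Closing an arm to its $r$-th lowest owner requires $r$ simultaneous deviations. Under consistency, all of them must come from earlier agents.

We track the sum of the deviation probabilities raised to the power $1/\log_2(2/\Delta)$. That owner multiplies this sum by about $1+2/r$, and the product of these factors over one arm is only quadratic in its capacity. The full proofs are in Appendix B.

**Corollary 1.** *Under Seqc, and in particular under SPC, agents who independently run Tsallis-INF satisfy*
$$R_j(T)\le U(T)=O\big((2/\Delta)^{8D}K\log T\big).$$
*For fixed $K$ and $\Delta$, this is $\mathrm{poly}(N)\log T$.*

### 4.3 Testing a Given Market

When SMBP fails, finiteness of $\Gamma^{\rm ext}$ can depend on the means.

**Theorem 4.** *Given a market with rational means, deciding whether $\Gamma^{\rm ext}<\infty$ takes polynomial time if all capacities are one. It is coNP-complete if all capacities are at most two, even under the $\tilde\alpha$-condition.*

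## 5 Difficulties and Solutions

**From seats to arms.** Replacing each arm by copies of capacity one cannot prove Theorem 2. The new market has at least $N$ arms, and Theorem 3(i) shows that such markets can have exponent $\Omega(N)$. The replacement loses the fact that many agents must deviate together to displace a highly ranked owner.

Markov's inequality captures this fact too weakly. It gives a factor $\prod_{r\le q}(1+2/(\Delta r))$ per arm, which is still of order $\Delta^{-q}$ as $\Delta\to0$. Taking a small power prevents a few frequent deviators from being counted as many simultaneous ones.

**From uniqueness to consistency.** SMBP allows an owner to be threatened by agents who are removed after it. Those agents can afford to deviate more often, and they can occupy all but one of the seats needed to displace it. One earlier deviator then suffices, and every agent contributes a factor of about $1/\Delta$. Theorem 3(iii) is built this way. An acyclic threat digraph rules out that construction.

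## 6 Conclusions

We determined when low individual regret forces a many-to-one market to be stable. Under uniqueness consistency, an arm of capacity $q$ contributes about $\log q$ to the exponent of the amplification factor. Without consistency it can contribute $q$.

Our lower bounds concern what follows from a regret guarantee alone. A particular algorithm can do much better. We leave open the sharp exponent when $\Delta$ is large compared with $K^{-2}$, and the sharp rate for swap regret when only the envy digraph is acyclic.

## A Related Works

Liu et al. (2020) introduced stable regret. Sankararaman et al. (2021) and Basu et al. (2021) gave phased algorithms under uniqueness conditions, and [MO] extended them to capacities. Kong & Li (2024) treat general many-to-one markets. All these results prescribe the agents' algorithms.

Without communication, Maheshwari et al. (2022) obtain logarithmic regret in $\alpha$-reducible one-to-one markets, with a constant that can be exponential in the number of agents. Etesami & Srikant (2024) analyze exponential weights under *SPC*, and identify stable matchings with pure Nash equilibria. Both papers argue by induction along the market's hierarchy. Theorem 2(iv) is an algorithm-free form of that argument. Theorem 2(i) lowers its exponent from $N$ to $O(K\log(1+N/K))$.

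*SPC* is due to Eeckhout (2000), and Lemma 1(i) extends Karpov (2019) to capacities. Cantillon et al. (2024) define SMBP and characterize the markets whose stable matching is unique and efficient. Theorem 1 identifies their two classes as the exact thresholds for learning.

Zero-regret distributions are the coarse correlated and correlated equilibria of the game $u$. Sandomirskiy & Wincelberg (2026) characterize games with a unique, pure coarse correlated equilibrium through weights on the players. The witness criterion in Lemma 2 is the dual form of their condition.

Sufficiency in Theorem 1(ii) follows the standard idea that correlated equilibria avoid iteratively dominated actions. Wu et al. (2022) show that learning such eliminations can take exponential time in general games. Barman & Ligett (2015) prove hardness results for coarse correlated equilibria in other succinct games.

## B Analysis for the Amplification Factor

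### B.1 Basic Inequalities

Let $g_j(a)=u_j(m(j),a_{-j})-u_j(a)$. Always $g_j\ge-1$, and $g_j=0$ if $j$ does not deviate. Moreover, $g_j\ge\Delta$ if $j$ deviates, $m(j)$ is open to it, and it is not accepted at a better arm. Here "better" and "worse" are relative to $m(j)$.

For a distribution on profiles, define:

- $p_j$, the probability that $j$ deviates;
- $w_j\le p_j$, the probability that $j$ chooses a worse arm;
- $x_j$, the probability that $j$ deviates and $m(j)$ is closed to it;
- $y_j$, the probability that $j$ is accepted at a better arm.

Put $\lambda=2/\Delta$. Since $\mathbb Eg_j\ge\Delta p_j-(1+\Delta)(x_j+y_j)$, we have
$$p_j\le\lambda(\varepsilon+x_j+y_j)\quad\text{whenever }\varepsilon\ge\max(0,\mathbb Eg_j).\tag{1}$$

Replacing every worse arm by $m(j)$ gains at least $\Delta w_j-x_j$. Hence
$$w_j\le\lambda(\varepsilon+x_j)\quad\text{for }\varepsilon=\mathrm{swap}(\sigma).\tag{2}$$

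By (S), a better arm accepts $j$ only if one of its owners deviates. Hence
$$y_j\le\sum_{i:\ j\text{ envies }i}p_i.\tag{3}$$

Let $r_j\ge1$ be $q_{m(j)}$ minus the number of owners of $m(j)$ who outrank $j$. If $m(j)$ is closed to $j$, then at least $r_j$ agents who threaten $j$ have chosen it. By (S), each of them has chosen a worse arm. Taking expectations on the event defining $x_j$ gives
$$r_jx_j\le\sum_{i\text{ threatens }j}\min(x_j,w_i).$$
For $0<\theta\le1$ we have $\min(x,w)\le x^{1-\theta}w^\theta$. Therefore
$$x_j^\theta\le\frac1{r_j}\sum_{i\text{ threatens }j}w_i^\theta.\tag{4}$$

Call a distribution $\nu$ on profiles other than $m$ a *witness* if $\mathbb E_\nu g_j\le0$ for all $j$.

**Lemma 2.** *Let $\nu$ be any distribution, let $0<\eta\le\Delta/2$, and let $\sigma=(1-\eta)\delta_m+\eta\nu$. Then*
$$\mathrm{ext}(\sigma)=\eta\max\big(0,\max_j\mathbb E_\nu g_j\big),$$
$$\mathrm{swap}(\sigma)=\eta\max_j\sum_{k\ne m(j)}\max_{k'}\mathbb E_\nu\big[(u_j(k',a_{-j})-u_j(a))\mathbf 1\{a_j=k\}\big].$$
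*Moreover, $\Gamma^{\rm ext}=\infty$ if and only if a witness exists.*

*Proof.* At $m$, any unilateral change loses at least $\Delta$. So always playing some $k\ne m(j)$ gains at most $-(1-\eta)\Delta+\eta\le0$. The same bound holds for playing $k$ in place of $m(j)$. This gives both formulas, and shows that a witness makes $\Gamma^{\rm ext}$ infinite.

If there is no witness, compactness gives $c>0$ such that $\max_j\mathbb E_\nu g_j\ge c$ for every $\nu$ avoiding $m$. Since $g_j(m)=0$, every $\sigma$ then satisfies $\mathrm{ext}(\sigma)\ge c\,\sigma(a\ne m)$. ∎

### B.2 Proof for Theorem 2

These arguments use the stability of $m$, but not its uniqueness. Parts (i) and (ii) use the digraph conditions of Lemma 1.

Take $\theta=1/\log_2\lambda\in(0,1]$. Then $\lambda^\theta=2$, and the map $s\mapsto s^\theta$ is subadditive.

By concavity, any $K$ or fewer nonnegative numbers $n_b$ with sum $N$ satisfy $\prod_b(1+n_b)\le2^D$. The numbers $r_j$ are distinct within each arm, and
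$$\prod_{r=1}^n(1+2/r)=\tfrac12(n+1)(n+2)\le(1+n)^2.$$
Consequently
$$\prod_j(1+2/r_j)\le2^{2D},\qquad\prod_b(1+2n_b)\le2^{2D}.\tag{5}$$

**(i)** Let $\varepsilon=\mathrm{ext}(\sigma)$. Number the agents so that all arcs point to smaller indices, and set
$$\Phi_j=\varepsilon^\theta+\sum_{i\le j}p_i^\theta.$$
Cut the order after the last owner of each arm. This gives at most $K$ blocks. If $j$ envies $i$, then it envies all owners of $m(i)$, so $i$ lies in an earlier block.

Let $\Psi$ be the value of $\Phi$ just before the block of $j$. By (3), $\varepsilon^\theta+y_j^\theta\le\Psi$. By (4), $x_j^\theta\le\Phi_{j-1}/r_j$. So (1) gives
$$\Phi_j\le(1+2/r_j)\Phi_{j-1}+2\Psi.$$
A block of $n$ agents therefore multiplies $\Phi$ by at most $(1+2n)\prod_{j\in\text{block}}(1+2/r_j)$. By (5), $\Phi_N\le2^{4D}\varepsilon^\theta$. Thus
$$\sigma(a\ne m)\le\sum_jp_j\le\Phi_N^{1/\theta}\le\lambda^{4D}\varepsilon.$$

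**(ii)** Let $\varepsilon=\mathrm{swap}(\sigma)$. First number the agents so that threat arcs point backwards, and set $W_j=\varepsilon^\theta+\sum_{i\le j}w_i^\theta$. By (2) and (4),
$$W_j\le(1+2/r_j)W_{j-1}+2\varepsilon^\theta.$$
Applying (5) with a single block gives $W:=W_N\le2^{4D}\varepsilon^\theta$. By (4), $\varepsilon^\theta+x_j^\theta\le W$ for every $j$.

Now renumber the agents so that envy arcs point backwards. Form blocks as in (i), set $\Phi_j=W+\sum_{i\le j}p_i^\theta$, and define $\Psi$ as before. By (1) and (3), $\Phi_j\le\Phi_{j-1}+2\Psi$. Hence $\Phi_N\le2^{2D}W\le2^{6D}\varepsilon^\theta$, and we conclude as in (i).

**(iii)** Let $\varepsilon=\mathrm{swap}(\sigma)$. Write $w(k),x(k),y(k),p(k)$ for the corresponding sums over $\gamma(k)$.

Suppose that $s\ge1$ owners of $k$ deviate and find $k$ closed. At most $q_k-s$ owners remain at $k$. So at least $s$ agents who threaten an owner have chosen $k$.

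Order the arms so that merged threat arcs point backwards. Then $x(k)\le\sum_{k'<k}w(k')$, and (2) gives
$$w(k)\le\lambda\Big(N\varepsilon+\sum_{k'<k}w(k')\Big).$$
Therefore $B:=N\varepsilon+\sum_kw(k)\le N\varepsilon(1+\lambda)^K$. Also $N\varepsilon+x(k)\le B$ for every $k$.

By (S), the number of agents accepted at $k'$ who prefer it to their own arm is at most the number of deviating owners of $k'$. Reorder the arms so that merged envy arcs point backwards. Then $y(k)\le\sum_{k'<k}p(k')$, and (1) gives
$$p(k)\le\lambda\Big(B+\sum_{k'<k}p(k')\Big).$$
Hence $\sum_kp(k)\le B(1+\lambda)^K\le N(3/\Delta)^{2K}\varepsilon$.

**(iv)** Let $\varepsilon=\mathrm{ext}(\sigma)$, and number the agents in removal order. Let $f_j$ be the probability that one of the first $j$ agents deviates.

If no agent before $j$ deviates, eligibility and (S) imply that $m(j)$ is open to $j$ and all better arms are closed to it. Hence
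$$\Delta(f_j-f_{j-1})-f_{j-1}\le\mathbb Eg_j\le\varepsilon.$$
This gives $f_j+\varepsilon\le(1+1/\Delta)(f_{j-1}+\varepsilon)$. Since $f_0=0$, the bound follows. ∎

### B.3 Proof for Theorem 3

We describe $\nu$ by unnormalized weights and apply Lemma 2. The normalization and $\eta$ cancel in each ratio. In every construction each agent likes its stable arm best, with mean $1$. So no agent's stable regret is negative in any round, and a rejection costs $1$.

**(i) The market.** Every arm prefers agents with larger indices. Let $m(j)\equiv j\pmod K$ and $q_k=|\gamma(k)|$. Each agent's other means are distinct numbers in $[1-2\Delta,1-\Delta]$, the largest being $1-\Delta$.

Set $n_0=1$ and $n_t=n_{t-1}+2\lceil n_{t-1}/K\rceil$. Let $d$ be the largest index with $n_d\le N$. Since $n_1=3$, we have $d\ge1$. Define
$$G_t=\{n_{t-1}+1,\dots,n_t\},\qquad s_t(k)=|\gamma(k)\cap[n_t]|\le\lceil n_t/K\rceil.$$
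At most half of $G_t$ owns any given arm. So for $1\le t\le d$ we can choose $J_{t,k}\subseteq G_t\setminus\gamma(k)$ of size $s_{t-1}(k)$. Put $J_{0,k}=\emptyset$.

**The profiles.** Let $\beta=8K\Delta\le\sqrt\Delta$. For $0\le t<d$ and $k\ne k'$, give weight $\beta^t$ to the following profile $a^{t,k,k'}$. The set $J_{t,k}$ chooses $k$, the set $J_{t+1,k'}$ chooses $k'$, and everyone else follows $m$.

In this profile, at most $q_k$ agents above $n_{t-1}$ choose $k$ when $t\ge1$. Exactly $q_{k'}$ agents above $n_t$ choose $k'$. So every deviator is accepted, and $k'$ is closed to all agents in $[n_t]$.

**The regrets.** Take $j\in J_{t,k}$ with $1\le t<d$. It chooses $k$ in $K-1$ profiles of weight $\beta^t$ and in $K-1$ profiles of weight $\beta^{t-1}$. Replacing $k$ by another arm $k'$ gains at most $2\Delta$ in each of them, and loses at least $1/2$ in $a^{t,k,k'}$. The weighted gain is at most
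$$4K\Delta\beta^{t-1}-\beta^t/2=0.$$

An agent in $G_d$ has total weighted gain at most
$$2\Delta K(K-1)\beta^{d-1}=(K-1)\beta^d/4.$$
No other agent deviates. Agent 1 is rejected in the $K-1$ profiles $a^{0,k,1}$, each of weight one. The ratio is therefore at least $4\beta^{-d}\ge\Delta^{-d/2}$.

**The depth.** We have $n_t+K\le(K+1)(1+2/K)^t$ and $n_{d+1}\ge N+1$. Hence
$$d+1\ge\frac K2\ln\Big(1+\frac N{K+1}\Big)\ge\frac K3\ln\Big(1+\frac NK\Big)\ge\frac D5.$$
Since $d\ge1$, this gives $d\ge D/10$.

**(ii)** Use (i) with $K$ agents, so that $D=K$. If $N=qK$, replace each agent by $q$ consecutively ranked copies that move together, and give each arm capacity $q$. Each copy finds an arm open exactly when the original did.

For other $N$, add $N-K$ top-ranked owners of arm $K$ who never deviate, and enlarge that arm accordingly. In both cases the ratio is unchanged. The owners of each arm are consecutive in a common ranking, so the $\tilde\alpha$-condition holds.

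**(iii)** Both arms have capacity $q=N/2$. The odd agents own arm 1 and the even agents own arm 2. Each agent has mean $1-\Delta$ at the other arm. From best to worst, the rankings are
$$\text{arm 1: }\ 2,4,\dots,N-2,\ 1,3,\dots,N-1,\ N,$$
$$\text{arm 2: }\ 1,3,\dots,N-1,\ 2,4,\dots,N.$$
Remove the agents in the order $1,\dots,N$. Agents $2s-1$ and $2s$ each face residual capacity $q-s+1$, and each is outranked by $q-s$ remaining agents. So SMBP holds.

For $1\le t<N$, let $a^t$ be the profile in which exactly the agents $t,\dots,N-1$ deviate. All deviators are accepted.

- If $t$ is odd, $q-1$ agents choose arm 1, so it is open to everyone. At arm 2, $q$ applicants outrank every even $j>t$.
- If $t$ is even, $q$ applicants at arm 1 outrank every odd $j>t$. Only $q-1$ agents besides $N$ choose arm 2, so it is open to everyone.

Thus for $t\le j<N$, $g_j(a^t)$ equals $\Delta$ if $j-t$ is even, and $-(1-\Delta)$ otherwise.

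Give $a^t$ weight $\beta^{t-1}$, where now $\beta=1/\Delta-1$. Consecutive terms cancel, so for $j<N$ the sum $\sum_t\beta^{t-1}g_j(a^t)$ is $\Delta$ if $j$ is odd and $0$ if $j$ is even. With two arms, the two regrets in Lemma 2 coincide. Agent $N$ is rejected in $a^{N-1}$, so the ratio is at least $\beta^{N-2}/\Delta\ge\beta^{N-1}$. ∎

### B.4 Proof for Corollary 1

We use the following guarantee of Tsallis-INF with the $1/2$-Tsallis entropy and learning rate of order $t^{-1/2}$ (Zimmert & Seldin, 2021; see also Ito et al., 2025). There is an absolute constant $c$ such that, against adaptive opponents and for $T\ge2$, the pseudo-regret against any arm $k^*$ is at most
$$cK\ln T+c\sum_{t\le T}\sum_{k\ne k^*}\sqrt{\mathbb P(a_j(t)=k)/t}.$$

We apply the self-bounding argument of those papers. The proof of Theorem 2(i) uses only the regret against $k^*=m(j)$. By Cauchy–Schwarz,
$$U(T)\le c\lambda^{4D}\Big(K\ln T+\sqrt{K(1+\ln T)\,U(T)}\Big).$$
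Solving for $U(T)$ gives the claim. ∎

## C Proof for Uniqueness Conditions

### C.1 Proof for Lemma 1

A shortest directed cycle has no chord. Consider a shortest cycle in the threat digraph or in the union. If it leaves $j$ by a threat arc, then $j$ is the lowest-ranked owner of $m(j)$ on the cycle. Otherwise a lower owner would be threatened by the same agent, which gives a chord.

**(i)** On a shortest envy cycle, move every agent to its successor's seat. Each agent gets its favourite arm in the submarket on the cycle, so this is a second stable matching of that submarket.

On a shortest threat cycle, all arms are distinct, and each ranks exactly one member above its owner. Giving each arm that member again produces a second stable matching.

Conversely, acyclicity passes to submarkets. Every stable matching has zero swap regret. By the proof of Theorem 2(ii), it must equal the restriction of $m$.

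**(ii)** If the union is acyclic, remove the agents in an order in which all arcs point backwards. When $j$ is removed, it envies no remaining agent, and only fellow owners outrank it at $m(j)$. So it is eligible. The same argument works in every submarket.

Otherwise, take the submarket on a shortest cycle of the union. Each member either envies another member, or is outranked by all its fellow owners and by one further agent. Nobody is eligible. ∎

### C.2 Proof for Theorem 1

**(i)** Sufficiency is Theorem 2(iv). Suppose that SMBP fails. Remove eligible agents until a nonempty set $S$ remains in which nobody is eligible. Let $q'_k$ be the residual capacities.

Put $\delta=1/(4N)$. Give each agent mean $1/2$ at its stable arm, means in $[3/4,1]$ at better arms, and means in $[1/2-\delta,1/2)$ at worse arms, respecting its preferences.

For each $j\in S$ we construct a profile in which only members of $S$ deviate, everyone is accepted, and $g_j\le-1/4$. In such a profile $g_i\le\delta$ for all $i$, and $g_i=0$ outside $S$. The uniform mixture of these profiles is then a witness.

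If $j$ envies some $i\in S$, exchange their seats.

Otherwise, put $k=m(j)$. Some set $Q\subseteq S$ of $q'_k$ agents outranks $j$ at $k$. Give $Q$ the residual seats of $k$, and place the rest of $S$ in the other residual seats. This is possible because $|S|\le\sum_{k'}q'_{k'}$.

We claim that every removed owner of $k$ outranks $j$. If not, let $i$ be the last removed owner that $j$ outranks, and suppose $s$ owners of $k$ were removed after it. When $i$ was removed, the residual capacity was $q'_k+s+1$. At that time those $s$ owners, the members of $Q$, and $j$ all remained and outranked $i$. This contradicts the eligibility of $i$.

So $k$ is closed to $j$, and $g_j\le-(1/2-\delta)\le-1/4$.

**(ii)** Suppose there is an envy cycle, and take a shortest one. Move each member to its successor's seat. Everyone is accepted.

The cycle has no chord, so any arm that a mover prefers to its new arm has no owner on the cycle. By (S), that arm is closed to the mover. Thus every deviator plays a best response. Lemma 2 gives $\sigma\ne\delta_m$ with $\mathrm{swap}(\sigma)=0$.

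Now suppose the envy digraph is acyclic, and let $\varepsilon=\mathrm{swap}(\sigma)$. Constants below depend only on the market. Run arm-proposing deferred acceptance, which ends at $m$ by uniqueness (Gale & Shapley, 1962). We prove two statements together by induction over its steps.

1. *If $k$ makes an offer to $j$, then under $\sigma$ it is closed to $j$ with probability $O(\varepsilon)$.* All but at most $q_k-1$ agents above $j$ have already rejected $k$. One of those who rejected must choose $k$ to close it, and statement 2 applies to each of them.

2. *If $j$ rejects $k$, then $\sigma(a_j=k)=O(\varepsilon)$.* Agent $j$ has an offer from an arm $k'$ that it prefers. Replacing $k$ by $k'$ shows that
$$(\mu_{j,k'}-\mu_{j,k})\,\sigma(a_j=k)\le\varepsilon+\sigma(k'\text{ is closed to }j),$$
and statement 1 applies.

Every $j$ receives an offer from $m(j)$, so $x_j=O(\varepsilon)$. Induction along the envy digraph, using (1) and (3), gives $p_j=O(\varepsilon)$ for all $j$. ∎

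## D Testing and Realizing Unstable Play

### D.1 Proof for Theorem 4

By Lemma 2, we must decide whether a witness exists. If one exists, a basic feasible solution gives one with at most $N+1$ profiles and polynomial bit size. So the problem is in coNP.

**Capacity one.** Repair a profile by repeatedly moving a rejected agent to an empty arm. No reward decreases and no arm opens, so no $g_j$ increases.

If $a\ne m$ is repaired to $m$, then $g(a)\ge0$, with strict inequality for each deviator. A witness therefore cannot consist only of such profiles. Dropping them and repairing the others gives a witness supported on matchings.

By Birkhoff's theorem, a witness exists exactly when the system
$$z\ge0,\qquad\sum_kz_{j,k}=1,\qquad\sum_jz_{j,k}\le1,$$
$$\mu_{j,m(j)}\Big(1-\sum_{i\succ_{m(j)}j}z_{i,m(j)}\Big)\le\sum_k\mu_{j,k}z_{j,k}\quad\text{for all }j$$
has a solution with $\sum_jz_{j,m(j)}<N$. One linear program decides this.

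**Capacity two.** We reduce from three-dimensional matching. The input is a family of triples in $[n]\times E\times F$, where $E$ and $F$ are disjoint sets of size $n$. The question is whether $n$ disjoint triples exist. We may assume that each $i\in[n]$ occurs in some triple.

The *sources* are one starter and one agent for each element of $E\cup F$. There is also one *target* agent. Each of these agents owns an arm of capacity one.

For each triple $(i,e,f)$, create two arms of capacity two, called *nodes*. The first is in layer $2i-1$ and has label $e$. The second is in layer $2i$ and has label $f$. Each node is owned by a *carrier* and a *filler*.

The *predecessors* of the first node are all carriers of layer $2i-2$, where the starter counts as the only carrier of layer $0$. The only predecessor of the second node is the carrier of the first.

The rankings begin as follows and continue arbitrarily.

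- A source's arm ranks its owner first.
- A node ranks its label and its predecessors first, then its carrier, then its filler.
- The target's arm ranks the carriers of layer $2n$ first, then the target.

Let $\delta=1/(4n+4)$ and $\xi=\delta^2/(100N^2)$. The means are chosen distinct for each agent, as follows.

- The sources and the target have mean $1/2$ at their own arms.
- The sources have mean $1$ at the target's arm.
- All other means of the sources and the target lie in $[1/2-\delta,1/2-\delta/2]$.
- The owners of a node have mean $1$ there, and means in $(0,\xi]$ elsewhere.

The ownership matching is stable. Envy arcs go only from sources to the target. Threat arcs point backwards in the order: sources, layers $1,\dots,2n$, target. So the $\tilde\alpha$-condition holds and the stable matching is unique. Also $\lambda\le4/\delta$.

*Suppose $n$ disjoint triples exist.* Their nodes form a path through the layers. Send to each of these nodes its label and the preceding carrier on the path. Send the last carrier to the target's arm, and the target to the starter's arm. In this profile $g\le\delta$ for the sources, $g\le0$ for the node owners, and $g\le-1/2+\delta$ for the target.

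For each of the $2n+1$ sources, also take the profile in which it exchanges seats with the target. There $g=-1/2$ for that source and $g\le\delta$ for the target. Since $(2n+2)\delta=1/2$, the uniform mixture of these $2n+2$ profiles is a witness.

*Suppose no such triples exist, and let $\nu$ be a witness.* Let $V$ be the event that some node owner deviates while its node is open to it. For a node owner $j$, we have $g_j\ge1-\xi$ when it does so, and $g_j\ge-\xi$ always. Hence $\nu(V)\le N\xi$.

Outside $V$, a node's carrier deviates only if two agents among the node's label and predecessors choose the node. By induction over the layers, at most one carrier per layer deviates. Its node is chosen by both its label and a deviating predecessor.

A deviating carrier in layer $2n$ would thus give one triple for each $i$, with all labels distinct. This is impossible. So the target's arm is open to the target outside $V$.

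By (1) and (3) with $\varepsilon=0$, the target deviates with probability at most $\lambda N\xi$, and each source with probability at most $\lambda^2N\xi$. Outside $V$, if no source deviates, induction over the layers shows that no node owner deviates. Therefore
$$1=\nu(a\ne m)\le N\xi(1+\lambda+N\lambda^2)\le48N^2\xi/\delta^2<1,$$
a contradiction. ∎

### D.2 From Distributions to Bandit Algorithms

Following a script until a regret test fails is a standard device; see Monnot & Piliouras (2017). We give a version for bandit feedback.

**Lemma 3.** *Let $\sigma$ have rational probabilities and zero external regret. There are bandit algorithms, each with $o(T)$ external pseudo-regret against arbitrary opponents, whose empirical joint play converges to $\sigma$ with probability at least $1/2$. The same statement holds for swap regret.*

*Proof.* Fix a periodic sequence of profiles $b(t)$ with frequencies $\sigma$. In round $t$, agent $j$ explores a uniformly random arm with probability $t^{-1/4}$, and otherwise plays $b_j(t)$.

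Let $Y_k(t)$ be $Kt^{1/4}$ times its reward if it explored $k$, and zero otherwise. This is a conditionally unbiased estimate of $u_j(k,a_{-j}(t))$. For each map $\varphi$ allowed by the regret notion, the agent tracks
$$\sum_{s\le t}\big(Y_{\varphi(b_j(s))}(s)-Y_{b_j(s)}(s)\big).$$
If one of these sums exceeds $Mt^{7/8}$, it switches permanently to a standard no-regret bandit algorithm. It uses that of Auer et al. (2002) for external regret, or that of Blum & Mansour (2007) for swap regret.

The estimation errors are martingales with increments at most $2Kt^{1/4}$ in absolute value. By Doob's inequality, their expected maxima up to time $T$ are $O(T^{3/4})$. The expected number of explorations is also $O(T^{3/4})$. So the pseudo-regret before switching is $O(T^{7/8})$ against any opponents.

Now suppose all agents use this rule. Before the first switch, each quantity being estimated is at most the period of $b$ plus twice the number of explorations by all agents. By Azuma's inequality and a union bound over $t$, we can choose $M$ so that, with probability at least $1/2$, this bound and all estimation errors stay below $Mt^{7/8}/2$ forever. On that event nobody switches, and the exploration rounds have density zero. ∎
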